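\documentclass[letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\wC}{\mathrm{wC}}
\newcommand{\wMM}{\mathrm{wMM}}
\newcommand{\wD}{\mathrm{wD}}
\newcommand{\wDr}{\mathrm{wDr}}
\DeclareMathOperator{\co}{co}
\newcommand{\step}[2]{\par\smallskip\noindent(#1) \textit{#2:}\ }

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{definition}[thm]{Definition}
\allowdisplaybreaks

\title[Duality and dual attainment for weak centroids]{Weak centroids: duality on closed convex sets and sharp conditions for dual attainment}
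\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49Q22, 60G42, 52A20}
\keywords{Weak optimal transport, Convex order, Multi-marginal optimal transport, Dual attainment, Stable convex set}

\begin{document}

\begin{abstract}
We study Krannich's centroid problem for weak optimal transport with barycentric cost on any closed convex set $\Omega\subseteq\RR^d$, for arbitrary measures with finite $p$-th moments. We prove that its value equals that of a multi-marginal problem with convex order constraints and that of a dual problem, and that the dual supremum is attained. If at least two marginals are free to spread, the plans must be allowed to leave $\Omega$, and $2\Omega-\Omega$ is exactly the room they need. If they are instead confined to a compact $\Omega$, then continuous dual maximizers exist for all data if and only if $\Omega$ is a stable convex set, and Lipschitz ones exist for all data if and only if $\Omega$ is a polytope.
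\end{abstract}

\maketitle

\section{Introduction}
\subsection{From weak optimal transport to weak centroids}
Fix $p\in(1,\infty)$ and a non-empty closed convex set $\Omega\subseteq\RR^d$. We write $\mathcal P_p(\Omega)$ for the probability measures on $\Omega$ with finite $p$-th moment, $W_p$ for the $p$-Wasserstein distance and $\EE[\alpha]$ for the mean of $\alpha$. The \textit{weak optimal transport problem with barycentric cost} of Gozlan, Roberto, Samson, and Tetali \cite{GRST} is
\begin{gather}\label{Tp}
\mathcal T_p(\beta|\alpha)\coloneqq\inf_{X\sim\alpha,\ Y\sim\beta}\EE\big|X-\EE[Y|X]\big|^p,\qquad\alpha,\beta\in\mathcal P_p(\RR^d).
\end{gather}
It is tied to the \textit{convex order}, where $\alpha\cx\beta$ means that $\int f\,\dd\alpha\leq\int f\,\dd\beta$ for all convex $f:\RR^d\to\RR$. By Strassen's theorem \cite{Strassen}, this holds exactly when $\EE[Y|X]=X$ for some $X\sim\alpha$ and $Y\sim\beta$. Alfonsi, Corbetta, and Jourdain \cite{ACJ} proved that the infimum in \eqref{Tp} is attained and that
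\begin{gather}\label{projections}
\mathcal T_p(\beta|\alpha)=\min_{\beta'\cx\beta}W_p^p(\alpha,\beta')=\min_{\alpha\cx\alpha'}W_p^p(\alpha',\beta),
\end{gather}
where $\alpha'$ and $\beta'$ range over $\mathcal P_p(\RR^d)$ (see also \cite{GJ,KR}). We will rely on the following dual formula. Let $\mathcal C$ be the set of convex Lipschitz functions on $\RR^d$ that are bounded from below.

\begin{thm}\cite[Thm 2.11(3)]{GRST}\label{GRSTthm}
Let $\lambda>0$ and $\alpha,\beta\in\mathcal P_p(\RR^d)$. Then
\begin{gather*}
\lambda\mathcal T_p(\beta|\alpha)=\sup_{f\in\mathcal C}\int\inf_{y\in\RR^d}\big\{f(y)+\lambda|x-y|^p\big\}\ \dd\alpha(x)-\int f\ \dd\beta.
\end{gather*}
\end{thm}

Dual attainment for this two-marginal problem is well understood. We refer to Gozlan and Juillet \cite{GJ} and Kim and Ruan \cite{KR} for $p=2$, and to Beiglb\"ock, Pammer, Riess, and Schrott \cite{BPRS} and Ruan \cite{Ruan} for more general costs.

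The Wasserstein barycenter, or centroid, of Agueh and Carlier \cite{AC} minimizes a weighted sum of transport costs to $N$ given measures, and it can be computed from a multi-marginal problem \cite{CE,CMN}. Extending work of Cazelles, Tobar, and Fontbona \cite{CTF}, Krannich \cite{K} proposed the following analog for $\mathcal T_p$. Fix integers $N\geq2$ and $0\leq M\leq N$, weights $\lambda_1,\dots,\lambda_N>0$ with sum one, and $\mu=(\mu_1,\dots,\mu_N)\in\mathcal P_p(\Omega)^N$. The \textit{weak centroid problem} is
\begin{gather}\label{wC}
\wC(\mu)\coloneqq\inf_{\nu\in\mathcal P_p(\Omega)}F(\nu),\quad F(\nu)\coloneqq\sum_{i=1}^M\lambda_i\mathcal T_p(\nu|\mu_i)+\sum_{j=M+1}^N\lambda_j\mathcal T_p(\mu_j|\nu),
\end{gather}
and its minimizers are called \textit{weak centroids}.

\subsection{Notation, results and plan}
The index $i$ always runs over $\{1,\dots,M\}$, the index $j$ over $\{M+1,\dots,N\}$ and the index $k$ over $\{1,\dots,N\}$. We set $\theta_k\coloneqq\lambda_k|\cdot|^p$ and
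\begin{gather}\label{cbar}
\bar c(x)\coloneqq\min_{z\in\Omega}\sum_k\theta_k(x_k-z),\qquad x=(x_1,\dots,x_N)\in(\RR^d)^N.
\end{gather}
The unique minimizer is denoted by $\bar T(x)$, and $\pi_k(x)\coloneqq x_k$. For compact $\Omega$ we put $L_k\coloneqq p\lambda_k\operatorname{diam}(\Omega)^{p-1}$.

We distinguish the set $\Omega$, which carries the data and the centroid, from a closed convex set $D\supseteq\Omega$, which carries the plans. Let $\Pi_D(\mu)$ consist of all $\gamma\in\mathcal P_p(D^N)$ with $\mu_i\cx\pi_{i\#}\gamma$ for all $i$ and $\pi_{j\#}\gamma\cx\mu_j$ for all $j$, and define
\begin{gather*}
\wMM_D(\mu)\coloneqq\inf_{\gamma\in\Pi_D(\mu)}\int\bar c\ \dd\gamma.
\end{gather*}
Let $\mathcal B_D$ be the set of tuples $\varphi=(\varphi_k)_k$, with $\varphi_k\in L^1(\mu_k)$, such that
\begin{itemize}
\item each $\varphi_i:D\to\RR$ is convex and lower semicontinuous,
\item each $\varphi_j:D\to\RR\cup\{-\infty\}$ is concave and upper semicontinuous,
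\item $\sum_k\varphi_k(x_k)\leq\bar c(x)$ for all $x\in D^N$.
\end{itemize}
Let $\mathcal A_D\subseteq\mathcal B_D$ consist of the real-valued continuous tuples. The dual problem and its relaxation are
\begin{gather*}
\wD_D(\mu)\coloneqq\sup_{\mathcal A_D}\mathcal J,\qquad\wDr_D(\mu)\coloneqq\sup_{\mathcal B_D}\mathcal J,\qquad\mathcal J(\varphi)\coloneqq\sum_k\int\varphi_k\ \dd\mu_k.
\end{gather*}

In \cite{K} the set $\Omega$ is compact, $D=\Omega$, and the relaxation keeps the convex potentials continuous. The main theorem \cite[Thm 3.3]{K}, together with \cite[Prop 3.2]{K}, asserts that all four values agree. In addition, \cite[Lma 3.4]{K} asserts that the relaxed dual is attained when all $\mu_j$ are absolutely continuous. The extension to $\Omega=\RR^d$ is expected there but not proved, and attainment in $\mathcal A_\Omega$ is left open. We settle both questions. Along the way we find that two of the assertions need to be amended when $M\geq2$: the identity $\wC=\wMM_\Omega$ fails in general (Example \ref{gapex}), and so does the continuity of optimal convex potentials (Example \ref{kruskalex}).

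Section 2 collects some elementary facts. Section 3 contains our first main result, Theorem \ref{mainthm}. For every closed convex $\Omega$ and all $\mu\in\mathcal P_p(\Omega)^N$,
\begin{gather*}
\wC(\mu)=\wMM_D(\mu)=\wD_D(\mu)=\wDr_D(\mu)\qquad\text{if }M\leq1\text{ or }D\supseteq2\Omega-\Omega,
\end{gather*}
where $2\Omega-\Omega\coloneqq\{2a-b:a,b\in\Omega\}$. This includes $\Omega=D=\RR^d$. The relaxed dual has a maximizer whose convex potentials are $C^1$, and for compact $\Omega$ the unrelaxed dual has a maximizer that is Lipschitz on $\Omega$. No absolute continuity is needed, and the condition on $D$ is sharp (Proposition \ref{sharpprop}). We use the maximizer in Theorem \ref{structurethm} to describe the optimal plans and the set of all weak centroids.

Section 4 returns to the setting of \cite{K}, with $D=\Omega$ compact. Our second main result, Theorem \ref{compactthm}, shows that $\wDr_\Omega$ is always attained and that, for every $p$, all weights and all $N\geq M\geq2$,
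\begin{align*}
\text{a continuous maximizer exists for every }\mu\quad&\Longleftrightarrow\quad\Omega\text{ is stable},\\
\text{a Lipschitz maximizer exists for every }\mu\quad&\Longleftrightarrow\quad\Omega\text{ is a polytope}.
\end{align*}
Stability is a classical property of convex sets, recalled in Definition \ref{stabledef}. The three longest proofs are given in the appendix.

\section{Basics about the cost and the potentials}
For a proper lower semicontinuous convex function $f$ on $\RR^d$, let
\begin{gather*}
Q_kf(x)\coloneqq\min_{y\in\RR^d}f(y)+\theta_k(x-y).
\end{gather*}
The minimizer $y$ is unique. The finite convex function $Q_kf$ is touched from above at $x$ by $f(y)+\theta_k(\cdot-y)$, so it is $C^1$ with $\nabla Q_kf(x)=\nabla\theta_k(x-y)$. For the same reason $\bar c$ is convex and $C^1$, with
\begin{gather}\label{gradc}
\nabla_k\bar c(x)=\nabla\theta_k(x_k-\bar T(x)).
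\end{gather}
Since $\nabla\theta_k$ is a homeomorphism of $\RR^d$, the map $\bar T$ is continuous, and it grows at most linearly by \eqref{cbar}. If $\Omega$ is compact, then $|\nabla_k\bar c|\leq L_k$ on $\Omega^N$.

The operator $Q_k$ maps $\mathcal C$ into itself, so Theorem \ref{GRSTthm} gives
\begin{gather}\label{mono}
\mathcal T_p(\beta|\alpha)\leq W_p^p(\alpha',\beta')\qquad\text{whenever }\alpha\cx\alpha'\text{ and }\beta'\cx\beta.
\end{gather}

\begin{lma}\label{existencelma}
If $M<N$ or $\Omega$ is compact, then a weak centroid exists.
\end{lma}
\begin{proof}
A minimizing sequence has bounded $p$-th moments. For $M<N$ this follows from $\|Z\|_p\leq\|Z-\EE[X|Z]\|_p+\|X\|_p$ with $Z\sim\nu$ and $X\sim\mu_N$. A subsequence therefore converges in $W_1$ to an element of $\mathcal P_p(\Omega)$. By Theorem \ref{GRSTthm}, $F$ is a supremum of $W_1$-continuous functions, so the limit is a minimizer.
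\end{proof}

The \textit{contact set} of $\varphi\in\mathcal B_D$ is $\Gamma_\varphi\coloneqq\{x\in D^N:\sum_k\varphi_k(x_k)=\bar c(x)\}$. The next lemma adapts \cite[Lma 3.6]{K} to our class of potentials.

\begin{lma}\label{weaklma}
Let $\varphi\in\mathcal B_D$ and $\gamma\in\Pi_D(\mu)$. Then $\mathcal J(\varphi)\leq\int\bar c\,\dd\gamma$. If equality holds, then $\gamma(\Gamma_\varphi)=1$ and $\int\varphi_k\,\dd\mu_k=\int\varphi_k\,\dd(\pi_{k\#}\gamma)$ for all $k$.
\end{lma}
\begin{proof}
Extended by $+\infty$ outside $D$, the functions $\varphi_i$ and $-\varphi_j$ are proper, convex and lower semicontinuous. They are thus increasing limits of convex Lipschitz functions, and monotone convergence gives
\begin{gather*}
-\infty<\int\varphi_k\ \dd\mu_k\leq\int\varphi_k\ \dd(\pi_{k\#}\gamma).
\end{gather*}
Summing, we get $\mathcal J(\varphi)\leq\int\sum_k\varphi_k(x_k)\,\dd\gamma\leq\int\bar c\,\dd\gamma<\infty$, which implies all claims.
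\end{proof}

For $\varphi\in\mathcal B_{\RR^d}$ and $z\in\RR^d$ we define
\begin{gather}\label{psi}
\psi_k(z)\coloneqq\sup_{x\in\RR^d}\varphi_k(x)-\theta_k(x-z)=\sup_{w\in\RR^d}\varphi_k(z+w)-\theta_k(w)\in(-\infty,+\infty].
\end{gather}
Each $\psi_i$ is convex and lower semicontinuous, and each $\psi_j=-Q_j(-\varphi_j)$ is concave and $C^1$. The constraint $\sum_k\varphi_k(x_k)\leq\bar c(x)$ is equivalent to
\begin{gather}\label{psisum}
\sum_k\psi_k\leq0\quad\text{on }\Omega.
\end{gather}
In particular every $\psi_k$ is finite on $\Omega$.

\begin{lma}\label{reglma}
Let $\varphi\in\mathcal B_{\RR^d}$.
\begin{enumerate}
\item There is $\hat\varphi\in\mathcal B_{\RR^d}$ with $\mathcal J(\hat\varphi)\geq\mathcal J(\varphi)$ and $\hat\varphi_i\in C^1(\RR^d)$ for all $i$.
\item If $\Omega$ is compact, we can moreover take $\hat\varphi\in\mathcal A_{\RR^d}$ such that each $\hat\varphi_k$ is $L_k$-Lipschitz on $\Omega$.
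\item For any $\Omega$ and $\delta>0$ there is $\tilde\varphi\in\mathcal A_{\RR^d}$ with $(1+\delta)\mathcal J(\tilde\varphi)\geq\mathcal J(\varphi)$.
\end{enumerate}
\end{lma}
Lipschitz bounds like (2) are known for two marginals \cite{GJ}, \cite[Cor 1]{Ruan}, and for optimization below a single measure in convex order \cite{DK}.
\begin{proof}
(1) Keep the $\varphi_j$ and set $\hat\varphi_i(x)\coloneqq\min_{z\in\Omega}\psi_i(z)+\theta_i(x-z)$. This function has the form $Q_if$, so it is convex and $C^1$. It lies between $\varphi_i$ and $C(1+|x|^p)$ for some constant $C$, so it is integrable. The constraint follows from \eqref{psisum}.

(2) We have $\nabla\hat\varphi_i(x)=\nabla\theta_i(x-z)$ for some $z\in\Omega$, so $|\nabla\hat\varphi_i|\leq L_i$ on $\Omega$. Now set $\hat\varphi_j(x)\coloneqq\sup_{y\in\Omega}\varphi_j(y)-L_j|x-y|$. This function is finite, concave and $L_j$-Lipschitz on $\RR^d$, and $\hat\varphi_j\geq\varphi_j$ on $\Omega$. For $y,z\in\Omega$ and $x\in\RR^d$, the convexity of $\theta_j$ gives $\theta_j(y-z)\leq\theta_j(x-z)+L_j|x-y|$. Hence $\hat\varphi_j(x)\leq\psi_j(z)+\theta_j(x-z)$, and \eqref{psisum} again yields the constraint.

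(3) Choose $C$ with $|a+b|^p\leq(1+\delta)|a|^p+C|b|^p$ for all $a,b\in\RR^d$. Then $\bar c(y)\leq(1+\delta)\bar c(x)+C\sum_k|x_k-y_k|^p$. The concave functions $u_j(x)\coloneqq\sup_y\varphi_j(y)-C|x-y|^p$ dominate $\varphi_j$, never equal $-\infty$, and satisfy
\begin{gather*}
\sum_i\varphi_i(x_i)+\sum_ju_j(x_j)\leq(1+\delta)\bar c(x).
\end{gather*}
They are therefore finite, continuous and integrable. Divide this tuple by $1+\delta$.
\end{proof}

\section{Multi-marginal formulation and duality on closed convex sets}
An extreme point of a compact $\Omega$ is the mean of only one measure in $\mathcal P(\Omega)$. By Strassen's theorem, a measure concentrated on extreme points is therefore \textit{maximal}: no other element of $\mathcal P(\Omega)$ dominates it in convex order. This rigidity underlies the example in \cite[Sec 2.1]{K}. It also separates $\wC$ from $\wMM_\Omega$.

\begin{ex}\label{gapex}
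Let $\Omega=[0,1]$, $p=M=N=2$, $\lambda_1=\lambda_2=\frac12$, $\mu_1=\delta_0$ and $\mu_2=\frac12(\delta_0+\delta_1)$. Then $\Pi_\Omega(\mu)=\{\mu_1\otimes\mu_2\}$ and $\bar c(x)=\frac14|x_1-x_2|^2$ on $\Omega^2$. Testing \eqref{wC} with $\nu=\frac12(\delta_0+\delta_{2/3})$ gives
\begin{gather*}
\wC(\mu)\leq\tfrac12\cdot\tfrac19+\tfrac12\cdot\tfrac1{18}=\tfrac1{12}<\tfrac18=\wMM_\Omega(\mu).
\end{gather*}
So \cite[Prop 3.2]{K} does not hold as stated. Its proof uses the second projection in \eqref{projections}, whose minimizer $\alpha'$ need not be supported in $\Omega$.
\end{ex}

The next two propositions determine how far the plans must be allowed to go.

\begin{prop}\label{primalprop}
We always have $\wC(\mu)\leq\wMM_D(\mu)$. If $M\leq1$ or $D\supseteq2\Omega-\Omega$, then equality holds, and $\bar T_\#\gamma$ is a weak centroid for every optimal $\gamma$. If $D\supseteq2\Omega-\Omega$, then every weak centroid is of this form.
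\end{prop}
\begin{proof}
For $\gamma\in\Pi_D(\mu)$, inequality \eqref{mono} yields
\begin{gather*}
F(\bar T_\#\gamma)\leq\sum_k\lambda_kW_p^p(\pi_{k\#}\gamma,\bar T_\#\gamma)\leq\int\bar c\ \dd\gamma.
\end{gather*}
Conversely, let $\nu\in\mathcal P_p(\Omega)$. Glue optimal couplings for the $N$ terms of $F(\nu)$ to obtain $Z\sim\nu$ and $X_k\sim\mu_k$ on one probability space, and set
\begin{gather}\label{U}
U_i\coloneqq Z+X_i-\EE[Z|X_i],\qquad U_j\coloneqq\EE[X_j|Z].
\end{gather}
Then $\EE[U_i|X_i]=X_i$, so the law of $U=(U_k)_k$ lies in $\Pi_{\RR^d}(\mu)$, and
\begin{gather}\label{Ucost}
\EE\,\bar c(U)\leq\sum_k\EE\,\theta_k(U_k-Z)=F(\nu).
\end{gather}
We have $U_j\in\Omega$ and $U_i\in\Omega+\Omega-\Omega=2\Omega-\Omega$. This proves equality if $M=0$ or $D\supseteq2\Omega-\Omega$. If $M=1$, replace $U$ by $\EE[U|X_1]$. Its first component is $X_1$, its law lies in $\Pi_\Omega(\mu)$, and its cost is no larger because $\bar c$ is convex.

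Finally, let $D\supseteq2\Omega-\Omega$ and let $\nu$ be a weak centroid. Then \eqref{Ucost} is an equality, so the law of $U$ is optimal and $Z=\bar T(U)$.
\end{proof}

\begin{prop}\label{sharpprop}
Let $M\geq2$ and $D\not\supseteq2\Omega-\Omega$. Then there are weights and finitely supported $\mu_1,\dots,\mu_N$ with $\wC(\mu)<\wMM_D(\mu)$.
\end{prop}
\begin{proof}
Take $a,b\in\Omega$ with $2a-b\notin D$. Since $D$ is closed, there is $t\in(0,1)$ such that $w\coloneqq(1-t)(a-b)$ satisfies $a+w\notin D$. Let $\mu_1=\delta_a$ and $\lambda_1=\varepsilon$. For $k\geq2$ let $\mu_k=\beta\coloneqq t\delta_a+(1-t)\delta_b$ and $\lambda_k=(1-\varepsilon)/(N-1)$. Then $\wC(\mu)\leq F(\beta)=\varepsilon|w|^p$.

Suppose that $\wMM_D(\mu)\leq\varepsilon|w|^p$ for all $\varepsilon\in(0,1)$. Choose random vectors $U^\varepsilon$ on $[0,1]$ with laws in $\Pi_D(\mu)$ and $\EE\,\bar c(U^\varepsilon)\leq\varepsilon|w|^p+\varepsilon^2$. With $Z^\varepsilon=\bar T(U^\varepsilon)$ we get
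\begin{gather*}
\|U_1^\varepsilon-Z^\varepsilon\|_p^p\leq|w|^p+\varepsilon,\qquad\|U_2^\varepsilon-Z^\varepsilon\|_p\to0\quad\text{as }\varepsilon\to0.
\end{gather*}
Hence $Y^\varepsilon\coloneqq U_1^\varepsilon-U_2^\varepsilon$ satisfies $\limsup\|Y^\varepsilon\|_p\leq|w|$. Its mean is $w$, so $\|\frac12(Y^\varepsilon+w)\|_p\geq|w|$. By the uniform convexity of $L^p([0,1];\RR^d)$, $Y^\varepsilon\to w$ in $L^p$. The function $g\coloneqq\operatorname{dist}(\cdot+w,D)$ is convex, the law of $U_2^\varepsilon$ dominates $\beta$ because $M\geq2$, and $U_1^\varepsilon\in D$. We reach the contradiction
\begin{gather*}
0<t\,g(a)\leq\int g\ \dd\beta\leq\EE\,g(U_2^\varepsilon)\leq\EE|w-Y^\varepsilon|\to0.\qedhere
\end{gather*}
\end{proof}

Thus, for $M\geq2$, the choice $D=\Omega$ is valid for all weights and measures only if $\Omega$ is an affine subspace. We turn to the dual problem.

\begin{lma}\label{attainlma}
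There is $\varphi\in\mathcal B_{\RR^d}$ with $\mathcal J(\varphi)\geq\wC(\mu)$.
\end{lma}

The proof is in the appendix. It imposes the dual constraint at finitely many points $z\in\Omega$ at a time and then uses compactness of the potentials. Compactness of the plans, which fails for unbounded $\Omega$, is not needed.

\begin{thm}\label{mainthm}
Let $\Omega\subseteq D\subseteq\RR^d$ be closed and convex, and let $\mu\in\mathcal P_p(\Omega)^N$. Assume that $M\leq1$ or $D\supseteq2\Omega-\Omega$. Then
\begin{gather*}
\wC(\mu)=\wMM_D(\mu)=\wD_D(\mu)=\wDr_D(\mu),
\end{gather*}
and $\wDr_D(\mu)$ has a maximizer $\varphi$ in which each $\varphi_i$ is the restriction of a convex $C^1$ function on $\RR^d$. If $\Omega$ is compact, then $\varphi$ can moreover be chosen in $\mathcal A_D$, with each $\varphi_k$ being $L_k$-Lipschitz on $\Omega$.
\end{thm}
\begin{proof}
Restriction to $D$ maps $\mathcal A_{\RR^d}$ into $\mathcal A_D$ and $\mathcal B_{\RR^d}$ into $\mathcal B_D$, and it preserves $\mathcal J$. Lemma \ref{attainlma} and Lemma \ref{reglma}(3) therefore give the first inequality in
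\begin{gather*}
\wC(\mu)\leq\wD_D(\mu)\leq\wDr_D(\mu)\leq\wMM_D(\mu)=\wC(\mu).
\end{gather*}
The last two relations are Lemma \ref{weaklma} and Proposition \ref{primalprop}. To obtain the maximizers, apply Lemma \ref{reglma}(1) and (2) to the tuple from Lemma \ref{attainlma}.
\end{proof}

\begin{rmk}
For unbounded $\Omega$ the value $-\infty$ cannot be excluded. Let $\Omega=\RR$, $p=N=2$, $M=1$, $\lambda_1=\lambda_2=\frac12$, let $\mu_1$ be a standard Gaussian and let $\mu_2=\delta_0$. The plan $\mu_1\otimes\delta_0$ is optimal, so every maximizer satisfies $\varphi_1(x)+\varphi_2(0)=x^2/4$ for all $x$. Hence $\varphi_2(y)-\varphi_2(0)\leq\frac14\inf_x\big((x-y)^2-x^2\big)=-\infty$ for $y\neq0$.
\end{rmk}

Optimal plans and weak centroids are not unique in general, but a single dual maximizer controls all of them. Part (1) below is a weak counterpart of the theorem of Gangbo and \'Swi\k{e}ch \cite{GS} and, like the Brenier--Strassen theorem of \cite{GJ}, needs no absolute continuity. Part (2) extends the description of the centroids in \cite[Prop 2.2]{K} beyond the case $\wC(\mu)=0$.

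\begin{thm}\label{structurethm}
Let $D=\RR^d$ and let $\varphi$ be a maximizer as in Theorem \ref{mainthm}, so that every optimal plan is concentrated on $\Gamma_\varphi$. Put $T_k\coloneqq\mathrm{id}-(\nabla\theta_k)^{-1}\circ\nabla\varphi_k$ wherever $\nabla\varphi_k$ exists.
\begin{enumerate}
\item Let $\Omega=\RR^d$. Then $\bar T,\pi_1,\dots,\pi_M$ are homeomorphisms from $\Gamma_\varphi$ onto their images. If $p=2$ and $\Lambda\coloneqq\sum_j\lambda_j$, then for all $x,x'\in\Gamma_\varphi$, with $z=\bar T(x)$ and $z'=\bar T(x')$,
\begin{gather}\label{bilip}
|x_j-x_j'|\leq|z-z'|\leq|x_i-x_i'|\leq\Big(1+\frac\Lambda{\lambda_i}\Big)|z-z'|.
\end{gather}
\item Let $M<N$ or let $\Omega$ be compact, and let all $\mu_j$ be absolutely continuous. Then $\nu\in\mathcal P_p(\Omega)$ is a weak centroid if and only if
\begin{gather}\label{sandwich}
T_{i\#}\mu_i\cx\nu\quad\text{for all }i\qquad\text{and}\qquad\nu\cx T_{j\#}\mu_j\quad\text{for all }j.
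\end{gather}
\end{enumerate}
\end{thm}
\begin{proof}
Let $x\in\Gamma_\varphi$, $z=\bar T(x)$ and $\xi_k\coloneqq\nabla\theta_k(x_k-z)$. By \eqref{psi} and \eqref{psisum},
\begin{gather*}
0=\sum_k\big(\varphi_k(x_k)-\theta_k(x_k-z)\big)\leq\sum_k\psi_k(z)\leq0.
\end{gather*}
So the inequality $\varphi_k(u)\leq\psi_k(y)+\theta_k(u-y)$, valid for all $u,y\in\RR^d$, is an equality at $(x_k,z)$. Writing $\partial^+$ for the superdifferential, we deduce that
\begin{gather}\label{xi}
\xi_i=\nabla\varphi_i(x_i)\in\partial\psi_i(z),\qquad\xi_j=\nabla\psi_j(z)\in\partial^+\varphi_j(x_j).
\end{gather}

(1) We argue as in \cite{AC}. The finite convex function $\sum_i\psi_i$ is touched from above at $z$ by the $C^1$ function $-\sum_j\psi_j$. Hence $\sum_i\partial\psi_i(z)$ is a singleton, and every $\psi_i$ is differentiable at $z$. By \eqref{xi},
\begin{gather*}
z=T_i(x_i),\qquad x_k=z+(\nabla\theta_k)^{-1}(\nabla\psi_k(z)).
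\end{gather*}
The gradient of a convex function is continuous on the set where it exists, so the first claim follows.

Let $p=2$, so that $x_k=z+\xi_k/(2\lambda_k)$, and let $\xi_k'$ correspond to $x'$. By \eqref{xi} we have $(\xi_j-\xi_j')\cdot(x_j-x_j')\leq0$ and $(\xi_i-\xi_i')\cdot(z-z')\geq0$. This gives the first two inequalities in \eqref{bilip}. For the third, start from $\psi_i\leq-\sum_{k\neq i}\psi_k$. Bound each convex $\psi_k$ from below by its tangent at $z$, and each $\psi_j$ by $\varphi_j(x_j)-\theta_j(x_j-\cdot)$. Since $\sum_k\psi_k(z)=0$ and $\sum_k\xi_k=0$, we obtain for all $y$
\begin{gather*}
\psi_i(z')+\xi_i'\cdot(y-z')\leq\psi_i(y)\leq\psi_i(z)+\xi_i\cdot(y-z)+\Lambda|y-z|^2.
\end{gather*}
We conclude by the usual co-coercivity argument. Insert $y=z+t(\xi_i'-\xi_i)$ and add the same inequality with $x$ and $x'$ exchanged. The result is
\begin{gather*}
2(t-\Lambda t^2)|\xi_i-\xi_i'|^2\leq(\xi_i-\xi_i')\cdot(z-z').
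\end{gather*}
Taking the supremum over $t>0$ gives $|\xi_i-\xi_i'|\leq2\Lambda|z-z'|$, which completes \eqref{bilip}.

(2) The concave function $\varphi_j$ is finite $\mu_j$-a.e., hence differentiable $\mu_j$-a.e. Let $\nu$ be a weak centroid and let $Z,X_k,U_k$ be as in \eqref{U}. The law of $U$ is optimal and $Z=\bar T(U)$. By Lemma \ref{weaklma}, $U\in\Gamma_\varphi$ almost surely and $\EE\varphi_k(U_k)=\EE\varphi_k(X_k)$.

Let $\xi_k=\nabla\theta_k(U_k-Z)\in L^{p/(p-1)}$. Then $\xi_i$ is a function of $X_i$ and $\xi_j$ is a function of $Z$, so $\EE[\xi_k\cdot(X_k-U_k)]=0$ for all $k$. The variable
\begin{gather*}
\varphi_k(X_k)-\varphi_k(U_k)-\xi_k\cdot(X_k-U_k)
\end{gather*}
thus has mean zero. It has a fixed sign by \eqref{xi}, so it vanishes. The affine function with slope $\xi_k$ that supports $\varphi_k$ at $U_k$ therefore also supports it at $X_k$. Hence $\xi_k=\nabla\varphi_k(X_k)$, that is, $T_k(X_k)=X_k-U_k+Z$. It follows that $T_i(X_i)=\EE[Z|X_i]$ and $\EE[T_j(X_j)|Z]=Z$, which proves \eqref{sandwich}.

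Since a weak centroid exists by Lemma \ref{existencelma}, this computation and \eqref{Ucost} also show that $\wC(\mu)=\sum_k\int\theta_k(x-T_k(x))\,\dd\mu_k(x)$. By \eqref{mono}, this sum bounds $F(\nu)$ for every $\nu$ that satisfies \eqref{sandwich}.
\end{proof}

\section{Dual attainment for plans confined to a compact set}
In this section $\Omega$ is compact and $D=\Omega$. For $M\leq1$, Theorem \ref{mainthm} provides Lipschitz maximizers. For $M\geq2$ the answer depends on the shape of $\Omega$. The \textit{convex envelope} of $g\in C(\Omega)$ is
\begin{gather*}
\co g(x)\coloneqq\min\Big\{\int g\ \dd\rho:\ \rho\in\mathcal P(\Omega),\ \EE[\rho]=x\Big\},\qquad x\in\Omega.
\end{gather*}
It is bounded, and it is the largest lower semicontinuous convex minorant of $g$. It also satisfies $\|\co g-\co h\|_\infty\leq\|g-h\|_\infty$.

\begin{definition}\label{stabledef}
We call $\Omega$ \textit{stable} if $\co g$ is continuous for every $g\in C(\Omega)$.
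\end{definition}

By work of Vesterstr\o m \cite{V} and O'Brien \cite{OB}, this is equivalent to the openness of the midpoint map $\Omega^2\to\Omega$. Papadopoulou \cite{P} showed that it holds exactly when, for each $m$, the union of the faces of dimension at most $m$ is closed. Polytopes, strictly convex bodies and planar compact convex sets are all stable. For Lipschitz functions we use a result of Laraki.

\begin{thm}\cite{L}\label{larakithm}
If $\Omega$ is a polytope and $g:\Omega\to\RR$ is Lipschitz, then $\co g$ is Lipschitz.
\end{thm}

Laraki also showed that only on polytopes is Lipschitz continuity preserved uniformly. Such converses concern arbitrary functions $g$. We need to show that the irregularity is forced on the optimal potentials for the particular cost $\bar c$. This is the content of the next two lemmas, which are proved in the appendix.

\begin{lma}\label{stablelma}
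If $M\geq2$ and $\Omega$ is not stable, then there is $\mu\in\mathcal P(\Omega)^N$ for which $\wD_\Omega(\mu)$ has no maximizer.
\end{lma}

\begin{lma}\label{polytopelma}
If $M\geq2$ and $\Omega$ is not a polytope, then there is $\mu\in\mathcal P(\Omega)^N$ for which $\wD_\Omega(\mu)$ has no Lipschitz maximizer.
\end{lma}

\begin{thm}\label{compactthm}
Let $\Omega$ be compact and convex, and fix $p$, $M$, $N$ and the weights.
\begin{enumerate}
\item For every $\mu\in\mathcal P(\Omega)^N$ we have $\wMM_\Omega(\mu)=\wD_\Omega(\mu)=\wDr_\Omega(\mu)$. An optimal plan exists, and $\wDr_\Omega(\mu)$ has a maximizer in which each $\varphi_i$ is bounded and each $\varphi_j$ is $L_j$-Lipschitz.
\item Let $M\geq2$. Then $\wD_\Omega(\mu)$ has a maximizer for every $\mu$ if and only if $\Omega$ is stable.
\item Let $M\geq2$. Then $\wD_\Omega(\mu)$ has a Lipschitz maximizer for every $\mu$ if and only if $\Omega$ is a polytope.
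\end{enumerate}
\end{thm}

The equality $\wMM_\Omega=\wD_\Omega$ is due to \cite[Thm 3.3]{K} and is not affected by Example \ref{gapex}. We include a short argument for completeness. The use of convex envelopes for the $\varphi_i$ also comes from \cite{K}.

\begin{proof}
(1) For $\gamma\in\mathcal P(\Omega^N)$ and $\varphi\in C(\Omega)^N$ with $\varphi_i$ convex and $\varphi_j$ concave, consider
\begin{gather*}
\mathcal J(\varphi)+\int\Big(\bar c(x)-\sum_k\varphi_k(x_k)\Big)\dd\gamma(x).
\end{gather*}
The supremum over $\varphi$ equals $\int\bar c\,\dd\gamma$ if $\gamma\in\Pi_\Omega(\mu)$, and $+\infty$ otherwise. The minimum over $\gamma$ equals $\mathcal J(\varphi)+\min_x(\bar c(x)-\sum_k\varphi_k(x_k))$, whose supremum over $\varphi$ is $\wD_\Omega(\mu)$. The expression is affine and continuous in each argument, and $\mathcal P(\Omega^N)$ is weakly compact. The minimax theorem \cite{Sion} thus gives $\wMM_\Omega(\mu)=\wD_\Omega(\mu)$ and an optimal plan. By Lemma \ref{weaklma}, $\wDr_\Omega(\mu)$ has the same value.

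Let $(\varphi^n)_n\subset\mathcal A_\Omega$ be a maximizing sequence and set
\begin{gather*}
u_k^n(x)\coloneqq\max_{y\in\Omega}\varphi_k^n(y)-L_k|x-y|\geq\varphi_k^n(x).
\end{gather*}
Each $u_k^n$ is $L_k$-Lipschitz and each $u_j^n$ is concave. Since $|\nabla_k\bar c|\leq L_k$, we still have $\sum_ku_k^n(x_k)\leq\bar c(x)$ on $\Omega^N$. In particular $\mathcal J(\varphi^n)\leq\mathcal J(u^n)\leq\max_{\Omega^N}\bar c$. Adding constants with sum zero to the $\varphi_k^n$, we may assume that $\int u_k^n\,\dd\mu_k=\mathcal J(u^n)/N$ for all $k$. By Arzel\`a--Ascoli, $u^n\to u$ uniformly along a subsequence.

Put $\varphi_i\coloneqq\co u_i$ and $\varphi_j\coloneqq u_j$. Then $\varphi\in\mathcal B_\Omega$. Since $\varphi_i^n\leq\co u_i^n$ and $\co u_i^n\to\varphi_i$ uniformly, we get $\mathcal J(\varphi)\geq\lim\mathcal J(\varphi^n)$, so $\varphi$ is a maximizer.

(2) and (3) The maximizer just constructed is continuous if $\Omega$ is stable. By Theorem \ref{larakithm} it is Lipschitz if $\Omega$ is a polytope. The converses are Lemmas \ref{stablelma} and \ref{polytopelma}, whose proofs use only part (1) of this theorem.
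\end{proof}

So the concave potentials, for which the relaxation in \cite{K} was introduced, can always be taken Lipschitz. Only the convex ones can be forced to be irregular. Here is an explicit instance, on a convex body due to Kruskal \cite{Kruskal}.

\begin{ex}\label{kruskalex}
Let $\Omega\subset\RR^3$ be the convex hull of $\pm e_3$ and of a circle in the plane $e_3^\perp$ that passes through $0$. Take points $a_n\neq0$ on the circle with $a_n\to0$. Let $p=M=N=2$, $\lambda_1=\lambda_2=\frac12$ and
\begin{gather*}
\mu_2=\tfrac12(\delta_{e_3}+\delta_{-e_3}),\qquad\mu_1=\tfrac12\mu_2+\tfrac12\sum_{n\geq1}2^{-n}\delta_{a_n}.
\end{gather*}
Both measures are concentrated on extreme points, so $\Pi_\Omega(\mu)$ consists of their couplings. The plan that fixes $\pm e_3$ and splits each $a_n$ evenly is optimal, because it sends every point to a nearest point of $\{\pm e_3\}$. By Lemma \ref{weaklma}, any maximizer satisfies $\varphi_1(\pm e_3)+\varphi_2(\pm e_3)=0$ and $\varphi_1(a_n)+\varphi_2(\pm e_3)\geq\frac14$. Hence
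\begin{gather*}
\varphi_1(a_n)\geq\tfrac14+\tfrac12\big(\varphi_1(e_3)+\varphi_1(-e_3)\big)\geq\tfrac14+\varphi_1(0),
\end{gather*}
and $\varphi_1$ is discontinuous at $0$. The absolute continuity hypothesis of \cite[Lma 3.4]{K} is void for $M=N$, so that lemma needs an assumption on $\Omega$.
\end{ex}

\section{Appendix}
\subsection{Proof of Lemma \ref{attainlma}}
We use the compactness of epi-convergence in the following form.

\begin{thm}\cite[Prop 7.2, Thm 7.6, Thm 7.17]{RW}\label{epithm}
Every sequence of concave functions $g^n:\RR^d\to\RR$ has a subsequence, not relabeled, for which there is an upper semicontinuous concave $g:\RR^d\to[-\infty,+\infty]$ with the following property. For each $x$ we have $\limsup g^n(x^n)\leq g(x)$ for all sequences $x^n\to x$, and $g^n(x^n)\to g(x)$ for at least one of them, called a recovery sequence.
\end{thm}

\begin{proof}[Proof of Lemma \ref{attainlma}]
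Let $V\coloneqq\wC(\mu)\in[0,\infty)$ and let $(z_l)_{l\geq1}$ be dense in $\Omega$. Below, $C$ denotes constants that do not depend on $n$.

\step{1}{Finitely many constraints}
For $f\in\mathcal C^N$ and $z\in\Omega$ let
\begin{gather*}
H(f,z)\coloneqq\sum_i\Big(\int Q_if_i\ \dd\mu_i-f_i(z)\Big)+\sum_j\Big(Q_jf_j(z)-\int f_j\ \dd\mu_j\Big).
\end{gather*}
This is concave in $f$, and $F(\nu)=\sup_f\int H(f,z)\,\dd\nu(z)$ by Theorem \ref{GRSTthm}. The set
\begin{gather*}
\big\{a\in\RR^n:\text{ there is }f\in\mathcal C^N\text{ with }a_l\leq H(f,z_l)\text{ for all }l\leq n\big\}
\end{gather*}
is therefore convex. If it were disjoint from $(V-\frac1n,\infty)^n$, a separating hyperplane would give a probability vector $(t_l)_{l\leq n}$ with $F(\sum_lt_l\delta_{z_l})\leq V-\frac1n$, which is impossible. So there is $f^n\in\mathcal C^N$ with
\begin{gather}\label{Hbound}
H(f^n,z_l)\geq V-\tfrac1n\qquad\text{for all }l\leq n.
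\end{gather}

\step{2}{Normalization}
Adding constants to the $f_k^n$ does not change $H$, so we may assume $f_i^n(z_1)=0$ and $Q_jf_j^n(z_1)=0$. Put $\varphi_i^n\coloneqq Q_if_i^n$ and $\varphi_j^n\coloneqq-f_j^n$. For all $x,z\in\RR^d$,
\begin{gather}\label{pointwise}
\varphi_i^n(x)\leq\theta_i(x-z)+f_i^n(z),\qquad\varphi_j^n(x)\leq\theta_j(x-z)-Q_jf_j^n(z).
\end{gather}
In particular $\varphi_k^n\leq\theta_k(\cdot-z_1)\in L^1(\mu_k)$. Together with $\mathcal J(\varphi^n)=H(f^n,z_1)\geq-1$, this gives $|\int\varphi_k^n\,\dd\mu_k|\leq C$. Passing to a subsequence, we assume that $\mathcal J(\varphi^n)\to s\in\RR$. Summing \eqref{pointwise} and using \eqref{Hbound}, we find for $l\leq n$
\begin{gather}\label{almostfeasible}
\sum_k\varphi_k^n(x_k)\leq\sum_k\theta_k(x_k-z_l)+\mathcal J(\varphi^n)-V+\tfrac1n.
\end{gather}

\step{3}{The convex potentials}
Choose a ball $B$ with $\mu_i(B)>0$. By step (2), $\int_B\varphi_i^n\,\dd\mu_i\geq-C$, so $\varphi_i^n(y_n)\geq-C$ for some $y_n\in B$. Convexity gives
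\begin{gather*}
\theta_i(x-z_1)\geq\varphi_i^n(x)\geq2\varphi_i^n(y_n)-\varphi_i^n(2y_n-x)\geq-C(1+|x|^p).
\end{gather*}
A locally bounded sequence of convex functions on $\RR^d$ is locally equi-Lipschitz. Along a subsequence, $\varphi_i^n$ thus converges locally uniformly to a finite convex function $\varphi_i$. By dominated convergence it also converges in $L^1(\mu_i)$.

\step{4}{The concave potentials}
Passing to a further subsequence, let $\varphi_j$ be the limit of $\varphi_j^n$ from Theorem \ref{epithm}. Recovery sequences show that $\varphi_j\leq\theta_j(\cdot-z_1)$. Since $\limsup\varphi_j^n\leq\varphi_j$ pointwise, Fatou's lemma gives
\begin{gather*}
\int\varphi_j\ \dd\mu_j\geq\limsup_{n\to\infty}\int\varphi_j^n\ \dd\mu_j\geq-C.
\end{gather*}
Hence $\varphi_j\in L^1(\mu_j)$ and $\mathcal J(\varphi)\geq s$.

\step{5}{The constraint}
Fix $x\in(\RR^d)^N$ and $l$. Evaluate \eqref{almostfeasible} at the points $x_i$ and along recovery sequences for the points $x_j$. Letting $n\to\infty$ and then taking the infimum over $l$, we get
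\begin{gather*}
\sum_k\varphi_k(x_k)\leq\bar c(x)+s-V.
\end{gather*}
After subtracting $s-V$ from $\varphi_1$, the tuple lies in $\mathcal B_{\RR^d}$ and has value at least $V$.
\end{proof}

\subsection{Proof of Lemma \ref{stablelma}}
The last step below uses the link, familiar from \cite{V,OB}, between continuity of convex envelopes and approximation of representing measures.

\begin{proof}
We construct a sequence of data and show that attainment fails for at least one of them.

\step{1}{Set-up}
Choose $g\in C(\Omega)$ such that $\co g$ is discontinuous. As $\co g$ is lower semicontinuous, there are $\delta>0$ and $a_n\to a$ in $\Omega$ with
\begin{gather}\label{jump}
\co g(a_n)\geq\co g(a)+\delta\qquad\text{for all }n.
\end{gather}
Let $\rho$ attain the minimum that defines $\co g(a)$. Let $\beta$ maximize the second moment over the weakly compact set $\{\eta\in\mathcal P(\Omega):\rho\cx\eta\}$. Then $\EE[\beta]=a$. Moreover $\beta$ is maximal, because a martingale step that preserves the second moment is trivial. Let $K\coloneqq\{a\}\cup\{a_n:n\geq1\}$, let $\sigma\in\mathcal P(K)$ charge every point of $K$, and set
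\begin{gather*}
\mu_1^n\coloneqq(1-\tfrac1n)\delta_{a_n}+\tfrac1n\sigma,\qquad\mu^n\coloneqq(\mu_1^n,\beta,\dots,\beta).
\end{gather*}
Put $V_n\coloneqq\wMM_\Omega(\mu^n)\geq0$. Suppose that every $\wD_\Omega(\mu^n)$ has a maximizer $\varphi^n\in\mathcal A_\Omega$. We normalize it by $\int\varphi_k^n\,\dd\beta=0$ for $k\geq2$.

\step{2}{Attainment forces $V_n\to0$ along a subsequence}
The function
\begin{gather*}
h_n(x_1)\coloneqq\min_{x_2,\dots,x_N\in\Omega}\bar c(x)-\sum_{k\geq2}\varphi_k^n(x_k)
\end{gather*}
is $L_1$-Lipschitz on $\Omega$, and $\varphi_1^n\leq\co h_n\leq h_n$. Since $(\co h_n,\varphi_2^n,\dots,\varphi_N^n)\in\mathcal B_\Omega$, Theorem \ref{compactthm}(1) gives
\begin{gather*}
V_n=\int\varphi_1^n\ \dd\mu_1^n\leq\int\co h_n\ \dd\mu_1^n\leq V_n.
\end{gather*}
Thus $\co h_n=\varphi_1^n$ on $K$, and so the restriction of $\co h_n$ to $K$ is continuous.

Choosing $x_2=\dots=x_N=x_1$ in the definition of $h_n$ shows that $\int h_n\,\dd\beta\leq0$. On the other hand, $\int h_n\,\dd\mu_1^n\geq V_n\geq0$. Hence each $h_n$ has a zero, and along a subsequence $h_n\to h$ uniformly. Then $\co h_n\to\co h$ uniformly, so the restriction of $\co h$ to $K$ is continuous as well. Along this subsequence,
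\begin{gather*}
V_n=\int\co h_n\ \dd\mu_1^n\longrightarrow\co h(a)\leq\int h\ \dd\beta\leq0.
\end{gather*}

\step{3}{The contradiction}
Let $\gamma_n\in\Pi_\Omega(\mu^n)$ be optimal. Since $M\geq2$ and $\beta$ is maximal, $\pi_{2\#}\gamma_n=\beta$. From $\bar c(x)\geq2^{1-p}\min(\lambda_1,\lambda_2)|x_1-x_2|^p$ and $V_n\to0$ we deduce $W_1(\pi_{1\#}\gamma_n,\beta)\to0$.

Take a martingale kernel from $\mu_1^n$ to $\pi_{1\#}\gamma_n$ and let $\beta_n\in\mathcal P(\Omega)$ be its value at the atom $a_n$. Then $\EE[\beta_n]=a_n$ and $\pi_{1\#}\gamma_n\geq(1-\frac1n)\beta_n$, so $W_1(\beta_n,\beta)\to0$. By gluing, there are $Y\sim\rho$, $B\sim\beta$ and $B_n\sim\beta_n$ with $\EE[B|Y]=Y$ and $\EE|B_n-B|=W_1(\beta_n,\beta)$. The variable $Y_n\coloneqq\EE[B_n|Y]$ takes values in $\Omega$, has mean $a_n$, and satisfies $\EE|Y_n-Y|\leq W_1(\beta_n,\beta)$. Therefore
\begin{gather*}
\co g(a_n)\leq\EE\,g(Y_n)\longrightarrow\EE\,g(Y)=\co g(a),
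\end{gather*}
which contradicts \eqref{jump}.
\end{proof}

\subsection{Proof of Lemma \ref{polytopelma}}
\begin{proof}
By Lemma \ref{stablelma} we may assume that $\Omega$ is stable. We will force the optimal plan to split mass at extreme points whose normal cones are very thin in one direction.

\step{1}{Thin normal cones}
A point $x\in\Omega$ is extreme if and only if $\co(-|\cdot|^2)(x)=-|x|^2$. By stability, the set of extreme points is closed. It is infinite because $\Omega$ is not a polytope. After a translation we may thus assume that $0$ is extreme and that there are extreme points $q_m\neq0$ with $q_m\to0$ and $q_m/|q_m|\to v$. For $y\in\Omega$ define
\begin{gather*}
\mathcal N(y)\coloneqq\{\xi\in\RR^d:\xi\cdot(x-y)\leq0\text{ for all }x\in\Omega\},\\
\varepsilon(y)\coloneqq\max\{|\xi\cdot v|:\xi\in\mathcal N(y),\ |\xi|\leq1\}.
\end{gather*}
We claim that $\varepsilon(q_m)\to0$. Let $\xi$ be a limit point of vectors $\xi_m\in\mathcal N(q_m)$ with $|\xi_m|\leq1$. Since $0\in\Omega$, we have $\xi_m\cdot q_m\geq0$, and so $\xi\cdot v\geq0$. We also have $\xi\in\mathcal N(0)$, so $\xi\cdot q_l\leq0$ for all $l$, and hence $\xi\cdot v\leq0$. This proves the claim.

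\step{2}{A sparse subsequence}
Let $c(x,y)\coloneqq\bar c(x,y,0,\dots,0)$, which is $C^1$. For $y\in\Omega$ we have $\bar T(0,y,0,\dots,0)=sy$, where $s\in(0,1)$ depends only on $p$ and $\lambda_2$. The same holds with the first two indices exchanged. By \eqref{gradc}, $\nabla c(0,0)=0$ and there are $\kappa_1,\kappa_2>0$ with
\begin{gather*}
\nabla_1c(0,y)=-\kappa_1|y|^{p-2}y,\qquad\nabla_2c(y,0)=-\kappa_2|y|^{p-2}y\qquad\text{for }y\in\Omega\setminus\{0\}.
\end{gather*}
Define
\begin{align*}
G_1(x;y,y')&\coloneqq\nabla_1c(x,y')-\nabla_1c(x,y),\\
G_2(x;y,y')&\coloneqq\nabla_2c(y',x)-\nabla_2c(y,x).
\end{align*}
For fixed $y\in\Omega\setminus\{0\}$ and $r=1,2$, we have $G_r(x;y,y')\to\kappa_r|y|^{p-2}y$ as $x,y'\to0$.

Consider the open cone $\mathcal V\coloneqq\{w:w\cdot v>\frac34|w|\}$. Any two of its elements have positive inner product, because $\frac34>\cos\frac\pi4$. We may assume that all $q_m$ lie in $\mathcal V$. Using the limits above and step (1), we recursively choose a subsequence $(y_n)_{n\geq1}$ of $(q_m)_m$, with strictly decreasing norms, such that whenever $|x|,|y'|\leq|y_{n+1}|$,
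\begin{gather}
y_n-y'\in\mathcal V,\qquad G_1(x;y_n,y')\in\mathcal V,\qquad G_2(x;y_n,y')\in\mathcal V,\label{cone}\\
G_1(x;y_n,y')\cdot v>n\,\varepsilon(y_{n+1}).\label{kink}
\end{gather}

Set $b_n\coloneqq y_{2n-1}$ and $a_n\coloneqq y_{2n}$. We claim that for $m<m'$ and $n<n'$,
\begin{gather}\label{monge}
\Delta\coloneqq c(a_m,b_{n'})+c(a_{m'},b_n)-c(a_m,b_n)-c(a_{m'},b_{n'})>0.
\end{gather}
If $n\leq m$, then $b_n$ comes first among these four points in the sequence $(y_l)_l$. By the mean value theorem, $\Delta=G_1(x;b_n,b_{n'})\cdot(a_m-a_{m'})$ for some $x\in[a_{m'},a_m]$. If $n>m$, then $a_m$ comes first, and $\Delta=G_2(x;a_m,a_{m'})\cdot(b_n-b_{n'})$ for some $x\in[b_{n'},b_n]$. In both cases the two factors lie in $\mathcal V$ by \eqref{cone}, which proves \eqref{monge}.

\step{3}{The marginals and the optimal plan}
Let $\mu_1$ and $\mu_2$ be the marginals of
\begin{gather*}
\gamma_0\coloneqq\sum_{n\geq1}2^{-n-1}\big(\delta_{(a_n,b_n)}+\delta_{(a_n,b_{n+1})}\big),
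\end{gather*}
and let $\mu_k\coloneqq\delta_0$ for $k\geq3$. All these measures are maximal, and $\delta_0$ dominates no other measure. As $M\geq2$, every plan in $\Pi_\Omega(\mu)$ has marginals exactly $\mu_1,\dots,\mu_N$. We identify such a plan with a coupling of $\mu_1$ and $\mu_2$.

Let $\gamma$ be an optimal plan and suppose that $\varphi\in\mathcal A_\Omega$ is a maximizer. By Theorem \ref{compactthm}(1) and Lemma \ref{weaklma}, all atoms of $\gamma$ are contact points. If $(a_m,b_{n'})$ and $(a_{m'},b_n)$ were both atoms, with $m<m'$ and $n<n'$, then the constraint at $(a_m,b_n)$ and $(a_{m'},b_{n'})$ would give $\Delta\leq0$. By \eqref{monge}, $\gamma$ therefore couples the indices monotonically. A monotone coupling on $\NN^2$ is determined by its marginals, and $\gamma_0$ is monotone, so $\gamma=\gamma_0$. In particular $(a_n,b_n)$ and $(a_n,b_{n+1})$ are contact points for every $n$.

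\step{4}{The potential $\varphi_1$ is not Lipschitz}
Suppose that $\varphi_1$ is $L$-Lipschitz. It extends to a convex $L$-Lipschitz function on $\RR^d$, so it has a subgradient $\xi$ at $a_n$ with $|\xi|\leq L$. For $b\in\{b_n,b_{n+1}\}$ and all $x\in\Omega$, step (3) gives
\begin{gather*}
\xi\cdot(x-a_n)\leq\varphi_1(x)-\varphi_1(a_n)\leq c(x,b)-c(a_n,b).
\end{gather*}
Differentiating along segments that start at $a_n$, we get $\xi-\nabla_1c(a_n,b)\in\mathcal N(a_n)$. Both of these vectors have norm at most $L+L_1$, so their difference satisfies
\begin{gather*}
G_1(a_n;b_n,b_{n+1})\cdot v\leq2(L+L_1)\,\varepsilon(a_n).
\end{gather*}
By \eqref{kink}, the left-hand side is strictly larger than $(2n-1)\,\varepsilon(a_n)$. This is a contradiction for large $n$.
\end{proof}

\end{document}
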